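# A NOTE ON BLUM'S ESTIMATE OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Fix $A>0$ and a sequence $f_1,f_2,\dots$ of continuous real functions on $[-A,A]$. A *distribution function* will mean a nondecreasing function on $[-A,A]$ with value $0$ at $-A$ and value $1$ at $A$. Jumps are allowed anywhere, and integrals are Riemann–Stieltjes integrals. Suppose that a distribution function $F$ is known only through the numbers

$$a_i=\int_{-A}^{A} f_i(y)\,dF(y),\qquad i=1,2,\dots. \tag{1.1}$$

Blum [1] forms step functions $F_n$ from arbitrary solutions of certain finite systems of linear inequalities. Assuming that (1.1) determines $F$ among functions of bounded variation, he proves that $F_n\to F$ at the continuity points of $F$. His proof rests on the Hahn–Banach theorem, the Riesz representation theorem, and the uniqueness and continuity theorems for Fourier–Stieltjes transforms.

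The shortest alternative known to us is the standard compactness argument of the method of moments, as in Fréchet and Shohat [3]. It combines Blum's first lemma with Helly's selection theorem and the Helly–Bray theorem [2], [4]. Written out, it has four parts:

(a) showing that $\int f_i\,dF_n\to a_i$;

(b) selecting a subsequence which converges on a countable dense set;

(c) extending this convergence to all continuity points of the limit;

(d) justifying passage to the limit under the integral sign.

We shorten this argument by keeping (b), omitting (c), and replacing both (a) and (d) by one inequality between finite sums. The integrals $\int f_i\,dF_n$ never appear, and none of the theorems named above is used. We need only the Bolzano–Weierstrass theorem, uniform continuity, and the definition of the integral as a limit of sums.

**2. The condition of uniqueness.** We work under the following hypothesis.

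ASSUMPTION (U). *Every distribution function $G$ with $\int_{-A}^{A}f_i\,dG=a_i$ for all $i$ agrees with $F$ at the continuity points of $F$.*

Blum assumes more, namely that $F-G$ is constant for every $G$ of bounded variation having these integrals. Changing $G$ at one interior point changes no integral, so his condition must be understood, as usual, after normalization (say to right continuity in the open interval). Normalization affects only countably many interior values and none of the integrals.

His condition implies (U). Indeed, if $G$ is a distribution function with the given integrals, the constant is $F(-A)-G(-A)=0$. Thus $G=F$ at the end points and on a dense set. If $y<x<z$ with $y,z$ in this set, then

$$F(y)\le G(x)\le F(z), \tag{2.1}$$

and so $G(x)=F(x)$ whenever $F$ is continuous at $x$.

**3. Definition of the sequence $F_n$.** We recall the construction of [1]. For a given $n$ put $y_j=-A+2Aj/n$, $0\le j\le n$. Write $m_{ij}$ and $M_{ij}$ for the least and greatest values of $f_i$ on $[y_{j-1},y_j]$, suppressing the dependence on $n$. Choose any numbers $H_1,\dots,H_n\ge0$ such that

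$$\sum_{j=1}^n H_j=1,\qquad \sum_{j=1}^n m_{ij}H_j\le a_i\le\sum_{j=1}^n M_{ij}H_j\quad(1\le i\le n). \tag{3.1}$$

Such numbers exist, since $H_j=F(y_j)-F(y_{j-1})$ will do. They define a distribution function

$$F_n(y)=\sum_{j\ge1,\ y_j\le y}H_j. \tag{3.2}$$

The following statement contains Theorem 2 of [1].

THEOREM. *Assume* (U). *However the solutions of* (3.1) *are chosen, $F_n(x)\to F(x)$ at every continuity point $x$ of $F$.*

**4. Proof of the Theorem.** Let $\omega_i(\delta)$ be the maximum of $|f_i(u)-f_i(v)|$ for $u,v\in[-A,A]$ with $|u-v|\le\delta$. For a positive integer $k$ and a distribution function $G$, form the Riemann–Stieltjes sum

$$S_{ik}(G)=\sum_{l=1}^{k}f_i(t_l)\,[G(t_l)-G(t_{l-1})],\qquad t_l=-A+2Al/k.$$

LEMMA. *If $n\ge\max(i,k)$, then*

$$|S_{ik}(F_n)-a_i|\le\omega_i(4A/k). \tag{4.1}$$

PROOF. Write $\omega=\omega_i(4A/k)$. For $1\le j\le n$ let $u_j$ be the first of the points $t_l$ with $t_l\ge y_j$. By (3.2), $S_{ik}(F_n)=\sum_j f_i(u_j)H_j$. All of $[y_{j-1},y_j]$ lies within $2A/n+2A/k\le4A/k$ of $u_j$, so

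$$M_{ij}-\omega\le f_i(u_j)\le m_{ij}+\omega.$$

Multiplying by $H_j$, summing, and using (3.1), we get $a_i-\omega\le S_{ik}(F_n)\le a_i+\omega$. ∎

Now let $x$ be a continuity point of $F$, and let $c$ be any limit point of the bounded sequence $F_n(x)$. It suffices to show that $c=F(x)$.

Take a subsequence along which $F_n(x)\to c$. By the diagonal process, thin it so that $F_n$ also converges at each rational multiple of $A$ in $[-A,A]$. Along this subsequence put

$$G(y)=\limsup F_n(y),\qquad -A\le y\le A.$$

Then $G$ is a distribution function and $G(x)=c$. Each sum $S_{ik}(F_n)$ involves finitely many values of $F_n$, all at rational multiples of $A$. Letting $n\to\infty$ along the subsequence in (4.1) therefore gives

$$|S_{ik}(G)-a_i|\le\omega_i(4A/k)\qquad\text{for all } i,k.$$

As $k\to\infty$, the right side tends to $0$ and $S_{ik}(G)$ tends to $\int_{-A}^A f_i\,dG$. Hence this integral equals $a_i$ for every $i$, and (U) yields $c=G(x)=F(x)$. ∎

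**5. Remarks.** Assumption (U) is also necessary for the conclusion. Let $G$ be a distribution function with the integrals $a_i$. Its increments solve (3.1), and the resulting $F_n(x)$ is the value of $G$ at the last $y_j\le x$. This tends to $G(x)$ wherever $G$ is continuous. If the conclusion of the Theorem holds, then $F=G$ on the dense set of common continuity points, and (2.1) gives (U).

Moreover, (U) is strictly weaker than Blum's assumption. Take $f_i(y)=y^2$ for all $i$, and let $F$ have a unit jump at $0$. Then (U) holds, but adding jumps of $+1$ at $-A/2$ and $-1$ at $A/2$ leaves every $a_i$ unchanged. The standard compactness argument also needs only (U).

The ingredients of §4 are classical, and the contribution of this note is the shorter arrangement. Identifying subsequential limits by uniqueness is the plan of [3]. The diagonal process and the extension by an upper limit come from proofs of Helly's selection theorem. Comparison with sums over a fixed subdivision is the device in the usual proof of the Helly–Bray theorem, where convergence on a dense set containing the end points is known to suffice; see [5, Chapter VIII] for both theorems. The use of the oscillation of $f_i$ to exploit (3.1) goes back to Lemma 1 of [1].
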